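\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}[1]{\mathbb{I}\{#1\}}
\newcommand{\anc}{s^\circ}
\newcommand{\Explore}{\textnormal{\textsc{AnchorExplore}}}
\newcommand{\Refine}{\textnormal{\textsc{Refine}}}
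\newcommand{\Plan}{\textnormal{\textsc{Plan}}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Try}{Try}

\title{Linearly $q^\pi$-Realizable MDPs Can Be Explored in as Few Rounds as Linear MDPs, Without Rewards and in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exploration in episodic Markov decision processes (MDPs) with horizon $H$ in which every policy has an action-value function that is linear in $d$ known features. Such an MDP becomes a linear MDP once the states where the action does not matter are skipped. Existing methods for stochastic transitions find these states through a long sequence of adaptive corrections, and none is known to run in polynomial time. We show that the corrections are unnecessary. Our algorithm collects $\poly(d,H,1/\eps)$ episodes in $H$ non-adaptive rounds, runs in polynomial time, and never looks at a reward. When a realizable reward is revealed afterwards, the stored episodes yield an $\eps$-optimal policy and an $\eps$-accurate value for any given policy. More generally, $K\le H$ rounds suffice with $(dH/\eps)^{O(H/K)}$ episodes and operations. The exponent is optimal up to a constant factor, already for linear MDPs. The number of episodes depends neither on the number of actions nor on any bound on the features or parameters, and inverse-polynomial misspecification is tolerated. The main tool turns the guess that one observed state matters into an artificial reward that is realizable whenever the guess is right, so that all guesses can be pursued at once.
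\end{abstract}

\section{Introduction}

A feature map can make reinforcement learning (RL) tractable in two familiar ways. In a \emph{linear MDP} \citep{jin2020linear} the features describe the dynamics. Under \emph{linear $q^\pi$-realizability} \citep{du2020,lattimore2020} they only describe the action-values of policies, and much of the dynamics may be arbitrary. The question behind this paper is whether the weaker assumption makes exploration any harder.

With a simulator, the weaker assumption admits polynomial-time algorithms \citep{yin2022}. Without one, \citet{weisz2023} proved that polynomially many episodes suffice. They showed that a linear MDP emerges when the states in which all actions have nearly equal values are skipped. Their algorithm guesses these states, collects data, and corrects the guess. It takes up to $\tilde O(H^3d^2)$ rounds of data collection and solves a nonconvex problem in each, and they left computational efficiency open. \citet{mhammedi2024} reduced the computation to cost-sensitive classification, which is NP-hard in general. \citet{ke2026} obtained polynomial time for deterministic transitions. If exploratory trajectories are supplied, the problem is tractable both statistically \citep{tkachuk2024} and computationally \citep{zheng2026}. The polynomial-time algorithm of \citet{fan2026} assumes linear Bellman completeness, which $q^\pi$-realizability does not imply.

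Linear MDPs are easy in a stronger sense. They can be explored before the reward is known, in the spirit of \citet{jin2020free}, and with only $H$ \emph{deployments}, that is, rounds of non-adaptive data collection \citep{huang2022,qiao2023,zhang2025}. Nearly $H$ deployments are also necessary \citep{huang2022}. To our knowledge, no dimension-free bound on the number of deployments was known for polynomial-sample learning under $q^\pi$-realizability, even with unlimited computation. The obstacle is that the states to be skipped are determined by an unknown subspace of $\R^d$, which the existing methods learn one direction at a time.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Transitions & Deployments & Polynomial time & Norm bounds\\
\midrule
\citet{weisz2023} & stochastic & $\tilde O(H^3d^2)$ & not known & needed\\
\citet{mhammedi2024} & stochastic & polynomial & given an oracle & needed\\
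\citet{ke2026} & deterministic & polynomial & yes & needed\\
\textbf{This work} & stochastic & $H$ & yes & not needed\\
\bottomrule
\end{tabular}
\caption{Algorithms with polynomial sample complexity for linearly $q^\pi$-realizable MDPs without a simulator.}
\label{tab:results}
\end{table}

We determine the trade-off between adaptivity and sample size under $q^\pi$-realizability, up to a constant in the exponent, and find that it is the same as for linear MDPs. With $K$ deployments, $(dH/\eps)^{O(H/K)}$ episodes suffice (Theorem~\ref{thm:main}) and $d^{\Omega(H/K)}$ are needed (Proposition~\ref{prop:lower}). The running time obeys the same upper bound, so the case $K=H$ also answers the computational question of \citet{weisz2023} (Table~\ref{tab:results}). Exploration uses no rewards and no norm bounds, and only \emph{differences} of action-values have to be linear.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:idea} explains which artificial rewards are realizable and how we find them. Section~\ref{sec:alg} gives the algorithm, the main theorem and the lemmas behind it, and Section~\ref{sec:overview} shows how they fit together. Section~\ref{sec:future} lists open questions. Complete proofs are in the appendices.

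\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, $\norm{\cdot}$ for the Euclidean or operator norm, $\norm{x}_M^2=x^\top Mx$, and $\otimes$ for the Kronecker product. Two functions are \emph{within $\beta$} if they differ by at most $\beta$ everywhere.

An MDP has disjoint countable state sets $\cS_1,\dots,\cS_H$, actions $[A]$ with $A\ge2$, an initial distribution on $\cS_1$, and transitions from each stage to the next. An episode is $S_1,A_1,\dots,S_H,A_H$. A \emph{reward} assigns to each state-action pair a distribution on $[0,1]$ with mean $r(s,a)$, from which $R_h$ is drawn. Policies are memoryless and may be randomized. Given a reward, $q^\pi$ and $v^\pi$ are the usual value functions and $J(\pi)$ is the expected return. We call action $1$ the \emph{default}. For a function $Q$ of state-action pairs and a distribution $p$ on actions, put
\[
Q(s,p)=\textstyle\sum_a p(a)Q(s,a),\qquad \Delta Q(s,p)=Q(s,p)-Q(s,1).
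\]
The learner has a feature map $\varphi(s,a)\in\R^d$, and we write $x=\Delta\varphi$.

In a \emph{deployment}, the learner chooses a list of policies and then observes one episode of each. Rewards stay hidden until the last deployment is over. They are then revealed along the stored episodes. Ordinary online RL is a special case, as the learner can record its rewards and read them at the end.

An \emph{operation} is a real arithmetic operation, comparison, square root, uniform random draw, feature evaluation, or computation of $\arg\max_a\ip{\varphi(s,a),\theta}$ at an observed state. The last can be done with $O(Ad)$ of the others.

A \emph{spanner} of a bounded set $X\subset\R^d$ is a linearly independent subset such that every member of $X$ is a combination of it with coefficients in $[-2,2]$. Spanners always exist. For finite $X$, one is found with $\poly(d)$ arithmetic operations and linear optimizations over $X$, by the method of \citet{awerbuch2008} applied in the span of $X$. For each state, fix in this way actions $a_1(s),\dots,a_d(s)$ whose vectors $x_l(s)=x(s,a_l(s))$ form a spanner of $\{x(s,a)\}_a$, padded with the default if necessary. Let $a_0(s)=1$ and
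\[
|\theta|_s=\max_{l\in[d]}|\ip{x_l(s),\theta}|,\qquad\text{so that}\qquad |\ip{x(s,a),\theta}|\le 2d\,|\theta|_s\quad\text{for all }a.
\]

It is convenient to add a stage $0$ with one state $s_0$ and no reward. There, every non-default action starts the real episode and has $x(s_0,a)=(1,0,\dots,0)$. The default leads to a path of \emph{null} states with zero features and rewards, which the learner can simulate. Policies of the original MDP are understood to start the episode.

\section{From one relevant state to a realizable reward}\label{sec:idea}

We make no assumption on the MDP or the features. Realizability is treated as a property of the reward.

\begin{definition}[Realizable reward]\label{def:real}
A reward is \emph{$\eta$-realizable} if for every policy $\pi$ and stage $h$ there is $\theta_h^\pi\in\R^d$ such that $|\Delta q^\pi(s,a)-\ip{x(s,a),\theta_h^\pi}|\le\eta$ for all $s\in\cS_h$ and $a\in[A]$.
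\end{definition}

Linear $q^\pi$-realizability with uniform error $\eta/2$ implies this condition. The condition holds automatically at $s_0$ and at null states.

\begin{problem}\label{prob:main}
Using $K$ deployments and no rewards, collect episodes from which, for a realizable reward revealed later, one can compute an $\eps$-optimal policy and evaluate a given policy to accuracy $\eps$.
\end{problem}

Exploration is usually driven by artificial rewards. Here most artificial rewards have nonlinear action-values, so regression cannot be trusted to plan for them. The exceptions we use are built from value functions.

\begin{definition}[Mass and purity]
Fix a reward. A function on $\cS_h$ has \emph{mass $C$ and total $c$} if it equals a finite sum $\sum_n c_nv^{\pi_n}$ with $\sum_n|c_n|\le C$ and $\sum_nc_n=c$. For functions on $\cS_h\times[A]$, use $q^{\pi_n}$ in place of $v^{\pi_n}$. A function with total $0$ is \emph{pure}.
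\end{definition}

For bounded $f:\cS_h\to\R$ and $j<h$, let $P_jf(s,a)$ be the mean of $f(S_h)$ when $a$ is taken in $s\in\cS_j$ and the default is taken afterwards. If $f$ vanishes at the null state, telescoping gives, for every policy $\pi$,
\begin{equation}\label{eq:tele}
\E_\pi f(S_h)=\sum_{j=0}^{h-1}\E_\pi\,\Delta P_jf(S_j,A_j).
\end{equation}
Let $\range(s)=\sup_{\pi,a}|\Delta q^\pi(s,a)|$. This notion and the next two lemmas adapt the range and admissible-realizability arguments of \citet{weisz2023}. The lemmas are proved in Appendix~\ref{app:mass}.

\begin{lemma}\label{lem:mass}
Fix an $\eta$-realizable reward.
\begin{enumerate}
\item[(a)] If $V$ on $\cS_{h+1}$ has mass $C$ and total $c$, so does $(s,a)\mapsto c\,r(s,a)+P_hV(s,a)$.
\item[(b)] Let $Q$ on $\cS_h\times[A]$ have mass $C$ and total $c$, let $\pi$ be a policy, and let $t:\cS_h\to[-1,1]$. Then $Q(s,\pi(s))$ has mass $C$ and total $c$, and $t(s)\Delta Q(s,\pi(s))$ is pure with mass $2C$. Moreover, $|\Delta Q(s,a)|\le C\range(s)$, and $\Delta Q$ is within $C\eta$ of $\ip{x,\theta}$ for some $\theta$.
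\item[(c)] If $f$ on $\cS_h$ is pure with mass $C$, so is $P_jf$ for every $j<h$.
\end{enumerate}
\end{lemma}

Suppose $\eta\le1$, and choose each $\theta_h^\pi$ in the span of the vectors $x(s,a)$ of stage $h$. These parameters form a bounded set, because $|\ip{x(s,a),\theta_h^\pi}|\le2H$. Let $\Pi_h$ be a set of at most $d$ policies whose parameters are a spanner of this set. Define the \emph{relevance} of $s\in\cS_h$ by
\[
\lambda(s)=\Big(\sum_{\pi\in\Pi_h}\sum_{l\in[d]}\ip{x_l(s),\theta_h^\pi}^2\Big)^{1/2}\le 2dH .
\]

\begin{lemma}\label{lem:range}
We have $\range(s)\le4d^2\lambda(s)+\eta$. If $\beta>0$ and $\beta\ge2d\eta$, the indicator of any subset of $\{s\in\cS_h:\lambda(s)\ge\beta\}$ is pure with mass $4d^2/\beta$.
\end{lemma}

\paragraph{Our approach.}
By Lemma~\ref{lem:range}, we can plan to reach any set that consists of relevant states. We never learn which states those are. We instead compute implications of the following form:
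\begin{center}
\emph{if the observed state $\anc$ is relevant, then so is the earlier state $s$.}
\end{center}
Such an implication holds when regression predicts that the action at $s$ changes how often states like $\anc$ occur. If $\anc$ is relevant, then part of this prediction concerns a pure function. That part is correct, so the action at $s$ does matter. We call $\anc$ an \emph{anchor} and say that $s$ \emph{claims} it.

Each anchor defines an artificial reward, the indicator of the states that claim it. This reward is pure if the anchor is relevant. We plan for every anchor separately, so an irrelevant anchor can waste episodes but cannot spoil the plan of a relevant one. As in list-decodable learning \citep{charikar2017}, it is enough that the list contains good candidates. No guess has to be tested in the environment, and this is why few deployments suffice.

\section{Algorithm}\label{sec:alg}

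Let $k=\lceil H/K\rceil$. All parameters are powers of one integer $Z=\poly(d,H,1/\eps,\log(1/\zeta))$, where $\zeta$ is the failure probability. They are listed in Appendix~\ref{app:param}. From now on, $\eta=Z^{-10k-60}$ and $\gamma=Z^{-10k-27}$.

A \emph{roll-in} for stage $j$ is a mixture of policies that is followed before stage $j$. For a roll-in $\mu$, let $\Try_j(\mu)$ follow $\mu$, take $a_L(S_j)$ at stage $j$ with $L$ uniform on $\{0,\dots,d\}$, and take the default afterwards. It serves as a roll-in for every later stage.

\begin{algorithm}[ht]
\caption{\Explore}\label{alg:main}
\begin{algorithmic}[1]
\State Split $1,\dots,H$ into consecutive blocks of $k$ stages (the last may be shorter)
\State Add stage $0$ to the first block, and let $\nu_0=\mu_0$ be the empty roll-in
\For{each block, in order}
  \For{each stage $h\ge1$ of the block, in order}
    \State $\nu_h\gets$ the uniform mixture of $\Try_j(\mu_j)$, $0\le j<h$;\quad $\mu_h\gets\nu_h$ \label{line:nu}
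  \EndFor
  \State \textbf{Deploy:} run $N_0$ episodes of $\Try_h(\nu_h)$ for each stage $h$ of the block
  \State Compute the covered set $\cC_h$ and the probes of each of these stages \Comment{Section~\ref{sec:probes}}
  \State $\mu_h\gets\Refine(h)$ for each stage $h\ge1$ of the block
\EndFor
\State When the reward is revealed, call \Plan{} \Comment{Section~\ref{sec:plan}}
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Refine(h)$}\label{alg:refine}
\begin{algorithmic}[1]
\State $\Sigma\gets\gamma^2I$;\quad $\cL\gets$ the empty list
\Loop
  \State $\cF_h\gets\{s\in\cS_h:\norm{z(s)}_{\Sigma^{-1}}>1\}$ \Comment{$z$ is defined in Section~\ref{sec:anchors}}
  \For{$j=0,\dots,h-1$}
    \State Take $n$ unused probes of stage $j$; their stage-$h$ states in $\cF_h$ are the anchors \label{line:anchors}
    \For{each anchor $\anc$}
      \State $(\hat\pi,\hat v)\gets\Plan(j,I_{\anc})$, where $I_{\anc}(s)=\one{s\in\cC_j\text{ claims }\anc}$
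    \EndFor
  \EndFor
  \If{every $\hat v$ of this pass is below $Z^{-18}$}
    \State \Return $\frac12\nu_h+\frac12\mathrm{Unif}(\cL)$, or $\nu_h$ if $\cL$ is empty
  \EndIf
  \State Choose one $(j,\anc,\hat\pi)$ with $\hat v\ge Z^{-18}$, and call this anchor \emph{kept}
  \State Append $\Try_j(\hat\pi)$ to $\cL$;\quad $\Sigma\gets\Sigma+z(\anc)z(\anc)^\top$
\EndLoop
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} uses one deployment per block. Line~\ref{line:nu} extends the existing roll-ins by one random action, and $\nu_h$ is never changed afterwards. Each extension loses a polynomial factor in coverage. Algorithm~\ref{alg:refine} repairs this loss using stored data only.

\begin{theorem}\label{thm:main}
There is a universal constant $c$ with the following property. Let $K\in[H]$, $\eps,\zeta\in(0,1)$, and
\[
N=\Big(\frac{2dH\log(3/\zeta)}{\eps}\Big)^{c\lceil H/K\rceil}.
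\]
On every MDP and every $d$-dimensional feature map, \Explore{} uses at most $K$ deployments, $N$ episodes and $N$ operations. For every $(1/N)$-realizable reward, with probability at least $1-\zeta$, it returns a policy $\hat\pi$ with $J(\hat\pi)\ge\max_\pi J(\pi)-\eps$. If it is instead asked to evaluate a fixed policy $\pi$, given through $s\mapsto\varphi(s,\pi(s))$, then with probability at least $1-\zeta$ it returns $\hat v$ with $|\hat v-J(\pi)|\le\eps$.
\end{theorem}

The data do not depend on the reward or on $\pi$. By a union bound, one data set serves any $M$ prespecified tasks when $\zeta$ is replaced by $\zeta/M$.

The exponent cannot be improved by more than a constant factor. The following is a version of the lower bound of \citet{huang2022}, proved for completeness in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
Let $d\ge8$ and $K<H$. Suppose a learner uses $K$ deployments and at most $N$ episodes, and returns a $\frac12$-optimal policy with probability at least $\frac12$ in every linearly $q^\pi$-realizable MDP of dimension $d$. Then $N\ge\frac14d^{\lfloor(H-1)/K\rfloor}$, even if rewards are observed immediately. The hard instances are linear MDPs of dimension $d+1$.
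\end{proposition}

Thus, when $K<H$, $\eps\le\frac12$, and $H$ and $1/\eps$ are polynomial in $d$, the optimal number of episodes for Problem~\ref{prob:main} at constant confidence is $d^{\Theta(H/K)}$.

\subsection{Probes: regression without norm bounds}\label{sec:probes}

We need linear estimators whose weights depend only on $d$, however rare the informative states are and however their features are scaled. Fix a stage $h$. If it is the $i$th nonzero stage of its block, put $\delta_h=Z^{-39-5i}$, and put $\delta_0=Z^{-1}$. Split the episodes of $\Try_h(\nu_h)$ into groups of $m_h=Z^3/\delta_h^2$. The \emph{vectors} of an episode are $x_1(S_h),\dots,x_d(S_h)$.

The first group is used for a form of outlier removal \citep[cf.][]{dunagan2004}. Repeat the following $\lfloor\delta_hm_h/(2d)\rfloor$ times: compute a spanner of the vectors of the remaining episodes, and delete the at most $d$ episodes that supply it. Let $g_1,\dots,g_d$ be a spanner of what is left, padded with zeros. The \emph{covered set} is
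\[
\cC_h=\Big\{s\in\cS_h:\ \text{each }x_l(s)\text{ equals }\textstyle\sum_i\alpha_ig_i\text{ for some }\alpha\in[-2,2]^d\Big\}.
\]
For $s\in\cC_h$, let $\alpha(s,a)$ be the coordinate vector of $x(s,a)$ in this basis, with zeros in the padded positions. It depends linearly on $x(s,a)$, and $\norm{\alpha(s,a)}_1\le4d^2$.

Every other group yields one \emph{probe}. Compute a spanner $b_1,\dots,b_{d'}$ of its vectors and solve $g_i=\sum_ec_{ie}b_e$ for all $i$. If there is no solution with $\sum_e|c_{ie}|\le4d^2$ for all $i$, the group \emph{fails} and the algorithm aborts. Otherwise draw $e$ uniformly from $[d]$. If $e\le d'$, let $\tau$ be the episode that supplied $b_e=x_l(S_h)$, let $L$ be the index it drew at stage $h$, and set
\[
w_i=d(d+1)\,c_{ie}\,\big(\one{L=l}-\one{L=0}\big),\qquad i\in[d].
\]
If $e>d'$, set $w=0$ and let $\tau$ be the first episode of the group. The probe is $(w,\tau)$. We have $|w_i|\le8d^4$ and $|\ip{\alpha(s,a),w}|\le32d^6\le Z$.

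For a bounded function $Y$ of the episode from stage $h$ on, and $s\in\cC_h$, define
\[
\sigma_{s,a}(Y)=\E\big[\ip{\alpha(s,a),w}\,Y(\tau)\big],
\]
where the probe comes from a group that does not fail. We write $\hat\sigma_{s,a}(Y)$ for the corresponding average over $n$ probes. The next lemma is proved in Appendix~\ref{app:probes}.

\begin{lemma}\label{lem:probes}
With probability at least $1-e^{-Z^2}$ over the first group, the following hold.
\begin{enumerate}
\item[(a)] $\Prob_{\nu_h}(S_h\notin\cC_h)\le\delta_h$.
\item[(b)] $\max_i|\ip{g_i,\theta}|\le(16d^2/\delta_h)\,\E_{\nu_h}|\theta|_{S_h}$ for all $\theta\in\R^d$.
\item[(c)] Each other group fails with probability at most $e^{-Z^2}$.
\item[(d)] Let $Q(s,a)$ be the mean of $Y$ when $a$ is taken in $s\in\cS_h$ and the default afterwards. If $\Delta Q$ is within $\beta$ of $\ip{x,\theta}$ for some $\theta$, then $|\sigma_{s,a}(Y)-\Delta Q(s,a)|\le17d^4\beta$ for all $s\in\cC_h$ and all $a$.
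\end{enumerate}
\end{lemma}

Appendix~\ref{app:event} defines an event $\cE$ of probability at least $1-\zeta$ on which these conclusions hold and all empirical averages are accurate. \emph{The remaining lemmas of this section hold on $\cE$, for any $\eta$-realizable reward.}

\subsection{Planning for pure rewards}\label{sec:plan}

Given $f:\cS_j\to[0,1]$, the procedure $\Plan(j,f)$ seeks to maximize $\E_\pi f(S_j)$. If $j=0$, it returns the empty roll-in and $\hat v=f(s_0)$. Otherwise, for $i=j-1,\dots,0$, it takes $n$ unused probes of stage $i$ and forms
\[
Y_i=f(S_j)+\sum_{i<i'<j}U_{i'}(S_{i'}),\qquad
p(s)\in\arg\max_a\hat\sigma_{s,a}(Y_i)\quad(s\in\cC_i).
\]
It then defines the policy and the \emph{gain} $U_i$ on $\cS_i$ by
\[
\big(\hat\pi(s),U_i(s)\big)=
\begin{cases}
\big(p(s),\,\hat\sigma_{s,p(s)}(Y_i)\big)&\text{if }s\in\cC_i\text{ and }|\hat\sigma_{s,p(s)}(Y_i)|\ge Z^{-20},\\
(1,0)&\text{otherwise.}
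\end{cases}
\]
It returns $\hat\pi$ and $\hat v=U_0(s_0)$. For the revealed reward, take $j=H+1$ and replace $f(S_j)$ in $Y_i$ by $\sum_{i'\ge i}R_{i'}$. To evaluate a policy $\pi$, take $p(s)=\pi(s)$, extending $\hat\sigma$ linearly to action distributions.

The threshold ensures that each regression target is exactly a combination of value functions, so estimation errors are not amplified. \citet{zheng2026} uses a threshold for the same purpose in offline RL.

\begin{lemma}\label{lem:plan}
Let the objective be $J'(\pi)=\E_\pi f(S_j)$ with $f$ pure of mass $Z/\gamma$, or let it be $J'=J$ for the revealed reward. For a policy $\pi$, let $\pi_\cC$ follow $\pi$ in covered states and take the default elsewhere. When optimizing,
\[
|\hat v-J'(\hat\pi)|\le Z^{-19}\qquad\text{and}\qquad J'(\pi_\cC)\le\hat v+Z^{-19}\ \text{ for all }\pi .
\]
When evaluating $\pi$, we have $|\hat v-J'(\pi_\cC)|\le Z^{-19}$.
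\end{lemma}

The proof is in Appendix~\ref{app:plan}.

\subsection{Anchors and claims}\label{sec:anchors}

Fix $h\ge1$ and let $D=d^4$. For $s\in\cC_h$, put
\[
\psi(s)=\tfrac1{2d}\big(\alpha(s,a_1(s)),\dots,\alpha(s,a_d(s))\big)\in\R^{d^2},
\]
and put $\psi(s)=0$ elsewhere. Let $z(s)=\psi(s)\otimes\psi(s)\in\R^D$. Both vectors have norm at most $1$. One factor of $z$ will measure the relevance of a state and the other its direction. Outer products play a related role in the consistency check of \citet{weisz2023}.

Fix a pass of \Refine{}, a stage $j<h$, and the $n$ probes taken in Line~\ref{line:anchors}. Let $y(s)=z(s)\one{s\in\cF_h}$. Inside $\hat\sigma$, functions on $\cS_h$ are evaluated at $S_h$. For a $D\times D$ matrix $W$ and $i,i'\in[D]$, define the function on $\cS_h$
\[
t^W_{ii'}=\frac{Z^{10}\,y_i\,(Wy)_{i'}}{Z^{20}+\norm{Wy}^2}\in[-1,1].
\]

For $s\in\cC_j$ and $l\in[d]$, we build an ellipsoid around the directions that action $a_l(s)$ is predicted to affect. Start with $\Gamma=\gamma^2I$, and let $W$ always be the Cholesky factor with $W^\top W=\Gamma^{-1}$. While one of the vectors
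\[
\xi_{ii'}=\hat\sigma_{s,a_l(s)}\big(t^W_{ii'}\,y\big)\in\R^D
\]
has $\norm{W\xi_{ii'}}>1$, add the outer product of the first such vector to $\Gamma$. Call the final matrix $\Gamma_{s,l}$.

\begin{definition}
A state $s\in\cC_j$ \emph{claims} the anchor $\anc$ if $\norm{y(\anc)}_{\Gamma_{s,l}^{-1}}\le Z^{15}$ for some $l\in[d]$. An anchor is \emph{true} if $\lambda(\anc)\ge Z^{-5k-5}$.
\end{definition}

The algorithm can compute claims, but it cannot tell which anchors are true. The next two lemmas, proved in Appendix~\ref{app:anchors}, are the core of the argument.

\begin{lemma}[True anchors give pure rewards]\label{lem:sound}
If $\anc$ is true, then $I_{\anc}$ is pure with mass $Z/\gamma$.
\end{lemma}

\begin{lemma}[Influential states claim true anchors]\label{lem:complete}
Let $f(s')=\lambda(s')^2\one{s'\in\cF_h}$. If $s\in\cC_j$ and $|\Delta P_jf(s,a)|\ge Z^{-7}$ for some $a$, then $s$ claims at least $2Z^{-10}n$ true anchors, counted with multiplicity.
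\end{lemma}

\subsection{Restoring coverage}\label{sec:refine}

From here on, $\cF_h$ denotes its value in the last pass of $\Refine(h)$. Call a state \emph{active} if $\lambda(s)\ge Z^{-2}$. Define the \emph{good} sets
\[
\cG_0=\{s_0\},\qquad \cG_h=\{s\in\cC_h\setminus\cF_h:\ s\text{ is active}\}\quad(h\ge1).
\]
A policy is \emph{tame} if it takes the default outside the good sets. These sets depend on the reward and appear only in the analysis, where they act as the known states of \citet{kearns2002}. A roll-in $\mu$ for stage $h$ \emph{has constant $\kappa$} if
\[
|\theta|_s\le\kappa\,\E_\mu|\theta|_{S_h}\qquad\text{for all }s\in\cG_h\text{ and }\theta\in\R^d.
\]

\begin{lemma}\label{lem:far}
For every $h\ge1$ and every tame $\pi$, $\Prob_\pi(S_h\text{ is active and in }\cF_h)\le Z^{-2}$.
\end{lemma}

\begin{lemma}\label{lem:reset}
If $h$ is the $i$th nonzero stage of its block, then $\nu_h$ has constant $Z^{40+5i}$, and the roll-in returned by $\Refine(h)$ has constant $Z^{40}$.
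\end{lemma}

Both lemmas are proved in Appendix~\ref{app:refine}.

\section{Proof overview}\label{sec:overview}

Appendix~\ref{app:main} proves Theorem~\ref{thm:main} by showing that every policy has nearly the value of a tame one. Actions at inactive states hardly matter. It therefore suffices that tame policies rarely visit active states that are not good. Such a state either lies in $\cF_h$ or is not covered.

If a tame policy often reached active states in $\cF_h$, it would often pass through influential states. By Lemma~\ref{lem:complete}, many of them claim one common true anchor. By Lemmas~\ref{lem:sound} and~\ref{lem:plan}, \Plan{} would find a way to reach them, and \Refine{} would not have stopped. This gives Lemma~\ref{lem:far}.

The indicator of the uncovered active states is pure. Hence its mean under a tame policy is at most about $\kappa\delta_h$, where $\kappa$ is the largest constant of the earlier roll-ins. This forces $\delta_h\ll1/\kappa$, so the constant of $\nu_h$, which is about $1/\delta_h$, exceeds $\kappa$ by a polynomial factor. Lemma~\ref{lem:reset} undoes this growth at the end of each block. A good state is a bounded combination of kept anchors, each weighted by its relevance. The true anchors are covered by the new policies, with a constant that does not depend on $\delta_h$. The other anchors have so little weight that the coverage given by $\nu_h$ is enough for them.

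\section{Future work}\label{sec:future}

Our bounds are qualitative. The constant $c$ that the proof yields is in the thousands, and the fully adaptive, inefficient algorithm of \citet{weisz2023} has a far better sample bound and tolerates more misspecification. We do not know whether $O(H)$ deployments are compatible with a $\poly(d,H)/\eps^2$ sample size. We count real arithmetic operations and have not analyzed bit complexity. It would also be interesting to know whether anchors have an analogue for nonlinear function classes.

\appendix

\section{Parameters of Algorithm~\ref{alg:main}}\label{app:param}

Let $Z_0$ be a sufficiently large universal constant, and set
\begin{gather*}
Z=\big\lceil\max\{Z_0,\ (2dH)^{10},\ 1/\eps,\ \log(1/\zeta)\}\big\rceil,\qquad k=\lceil H/K\rceil,\\
\gamma=Z^{-10k-27},\qquad \eta=Z^{-10k-60},\qquad n=Z^7/\eta^2,\qquad N_0=Z^3n^2\max_hm_h .
\end{gather*}
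Recall that $m_h=Z^3/\delta_h^2$ and $\delta_h\ge Z^{-39-5k}$. All of these numbers and their inverses are at most $Z^{O(k)}$. Since $(dH)^8\le Z^{4/5}$, \emph{every quantity that is $O((dH)^8\log Z)$ is at most $Z$}. We use this without further comment.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Episodes and operations}\label{app:cost}

The matrices $\Sigma$ and $\Gamma$ both start at $\gamma^2I$. Each update adds $\xi\xi^\top$, where $\norm\xi\le Z$ and $\xi$ has norm greater than $1$ with respect to the current inverse matrix. So each update at least doubles the determinant. If there were $Z$ updates, we would get $2^Z\le(1+Z^3/\gamma^2)^D$, that is, $Z=O(d^4H\log Z)$. This is false, so \emph{each matrix is updated fewer than $Z$ times}.

It follows that $\Refine(h)$ makes at most $Z$ passes, each with at most $Hn$ calls to \Plan{}. The whole run uses fewer than $Z^3n^2$ probes of any stage, so $N_0$ episodes per stage are enough. There are at most $K$ blocks.

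Deciding a claim takes $Z^{O(k)}$ operations. The estimate $\hat\sigma_{s,a}(Y_i)$ is a linear function of $x(s,a)$ whose coefficients \Plan{} stores. Thus $\hat\pi(s)$ and $U_i(s)$ take $\poly(d)$ operations and involve no claims. Sampling a policy from $\nu_h$ takes at most $H$ recursive steps. The total numbers of episodes and operations are therefore $Z^{O(k)}$. For $c$ large enough, they are at most $N$, and $1/N\le\eta$.

\subsection{The good event}\label{app:event}

Let $\cE$ be the event that the conclusions of Lemma~\ref{lem:probes} hold at all stages, that no group fails, and that the following bounds hold for all covered $s$ and all $a$. For each target $Y_i$ of each call to \Plan{},
\begin{equation}\label{eq:conc1}
|\hat\sigma_{s,a}(Y_i)-\sigma_{s,a}(Y_i)|\le\eta\sup|Y_i| .
\end{equation}
For each sample taken in Line~\ref{line:anchors} of \Refine{}, each $\omega\in\R^D$, and each $t$ that is either the constant $1$ or some $t^W_{ii'}$ with $\norm W\le1/\gamma$,
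\begin{equation}\label{eq:conc2}
|\hat\sigma_{s,a}(t\ip{y,\omega})-\sigma_{s,a}(t\ip{y,\omega})|\le\eta\norm\omega .
\end{equation}
The reward enters this definition only through the final call to \Plan{}.

We show that $\Prob(\cE)\ge1-\zeta$. Stop the run if a first group violates Lemma~\ref{lem:probes}, and imagine that a failed group is redrawn until it succeeds. There are $Z^{O(k)}\le e^Z$ groups, so this changes the run with probability at most $e^{Z-Z^2}$. In the modified run, the unused probes of a stage are independent and identically distributed given everything used so far. Each $Y_i$ and each $y$ is fixed before its probes are taken.

By Hoeffding's inequality, an average of $n$ independent variables in $[-Z,Z]$ is within $\eta/(2Z)$ of its mean, except with probability $2e^{-Z^3/8}$. Apply this to the coordinates of $wY_i/\sup|Y_i|$. As $\norm{\alpha(s,a)}_1\le4d^2$, we obtain \eqref{eq:conc1}.

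For \eqref{eq:conc2}, the gradient of $u\mapsto Z^{10}u_{i'}/(Z^{20}+\norm u^2)$ has norm at most $3Z^{-10}$, so $t^W_{ii'}$ is $1$-Lipschitz in $W$. The ball $\{\norm W\le1/\gamma\}$ has an $\eta/(4Z^2)$-net whose size has logarithm $O(D^2k\log Z)\le Z$. Apply Hoeffding's inequality to the entries of $t\,wy^\top$, for $t=1$ and for all $W$ in the net. Then, for all $W$ in the ball, the average of every entry is within $\eta/Z$ of its mean. Multiplying by $\norm{\alpha(s,a)}_1\norm\omega_1\le4d^4\norm\omega$ gives \eqref{eq:conc2}.

The union bound is over at most $e^{2Z}$ events. The total failure probability is thus at most $e^{-Z}\le\zeta$.

\subsection{Every policy is close to a tame one}

Work on $\cE$ and fix an $\eta$-realizable reward. Lemma~\ref{lem:probes}(a) gives $s_0\in\cC_0$, so all good states are covered.

\begin{lemma}\label{lem:uncovered}
For every $h\ge1$ and every tame $\pi$, $\Prob_\pi(S_h\text{ is active and not in }\cC_h)\le Z^{-2}$.
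\end{lemma}

\begin{proof}
Let $h$ be the $i$th nonzero stage of its block. For $j<h$, let $\mu_j$ have the value it had when $\nu_h$ was formed. Each of these roll-ins has constant $\kappa=Z^{35+5i}$. Indeed, $\mu_0$ has constant $1$, and Lemma~\ref{lem:reset} applies both to the refined roll-ins of earlier blocks and to the unrefined ones of the current block. Note that $\kappa\delta_h=Z^{-4}$.

Let $f$ be the indicator of the active states in $\cS_h\setminus\cC_h$. It is pure with mass $Z^3$ by Lemma~\ref{lem:range}. By Lemma~\ref{lem:mass}, $\Delta P_jf$ is within $Z^3\eta$ of $\ip{x,\theta_j}$ for some $\theta_j$. Since $P_jf\ge0$, every $s\in\cS_j$ satisfies
\[
|\theta_j|_s\le Z^3\eta+\sum_{l=0}^dP_jf(s,a_l(s)).
\]
Take the mean of this bound under $\mu_j$. For $s\in\cG_j$ and any $a$, we get
\[
|\Delta P_jf(s,a)|\le Z^3\eta+2d\,|\theta_j|_s
\le Z^3\eta+2d\kappa\big(Z^3\eta+(d+1)\,\E_{\Try_j(\mu_j)}f(S_h)\big).
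\]
Outside $\cG_j$ a tame policy takes the default, which contributes zero to \eqref{eq:tele}. Moreover,
\[
\sum_{j<h}\E_{\Try_j(\mu_j)}f(S_h)=h\,\E_{\nu_h}f(S_h)\le H\delta_h
\]
by Lemma~\ref{lem:probes}(a). Hence $\E_\pi f(S_h)\le3dH\kappa Z^3\eta+4d^2H\kappa\delta_h\le Z^{-2}$.
\end{proof}

For any policy $\pi$, let $\pi_\cG$ follow $\pi$ in good states and take the default elsewhere. The performance difference identity \citep{kakade2002} reads
\[
J(\pi)-J(\pi_\cG)=\sum_{h=1}^H\E_{\pi_\cG}\big[\one{S_h\notin\cG_h}\,\Delta q^\pi(S_h,\pi(S_h))\big].
\]
At an inactive state, $|\Delta q^\pi|\le4d^2Z^{-2}+\eta$ by Lemma~\ref{lem:range}. At every state, $|\Delta q^\pi|\le H$. By Lemmas~\ref{lem:far} and~\ref{lem:uncovered}, $S_h$ is active and not good with probability at most $2Z^{-2}$. Therefore
\begin{equation}\label{eq:tame}
|J(\pi)-J(\pi_\cG)|\le H\big(4d^2Z^{-2}+\eta+2HZ^{-2}\big)\le\eps/4 .
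\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The resource bounds were proved in Appendix~\ref{app:cost}. Work on $\cE$, and let $\pi^\star$ be optimal. The policy $\pi^\star_\cG$ takes the default outside the covered sets. So Lemma~\ref{lem:plan} and \eqref{eq:tame} give
\[
J(\hat\pi)\ge J(\pi^\star_\cG)-2Z^{-19}\ge J(\pi^\star)-\eps .
\]
If $\hat\pi$ takes the default at $s_0$, starting the real episode instead cannot lower its value.

For evaluation, note that $(\pi_\cC)_\cG=\pi_\cG$. Applying \eqref{eq:tame} to both $\pi$ and $\pi_\cC$ gives $|J(\pi)-J(\pi_\cC)|\le\eps/2$. Lemma~\ref{lem:plan} then gives $|\hat v-J(\pi)|\le\eps$.
\end{proof}

\section{Deferred proofs for Section~\ref{sec:idea}}\label{app:mass}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Part (a) follows by summing the identities $q^{\pi_n}=r+P_hv^{\pi_n}$ with weights $c_n$.

For (b), write $Q=\sum_nc_nq^{\pi_n}$. Let $\pi_n'$ follow $\pi$ at stage $h$ and $\pi_n$ afterwards. Then $Q(s,\pi(s))=\sum_nc_nv^{\pi_n'}(s)$, which is the first statement. Next, let $\pi^\pm$ follow $\pi$ at $s$ with probability $\max\{\pm t(s),0\}$ and take the default otherwise. Then
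\[
t(s)\Delta Q(s,\pi(s))=Q(s,\pi^+(s))-Q(s,\pi^-(s)),
\]
which has mass $2C$ and total $0$. The last two statements follow from the triangle inequality, with $\theta=\sum_nc_n\theta_h^{\pi_n}$.

Part (c) follows by alternating (a) with the first statement of (b), applied to the default policy.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
Expand $x(s,a)$ and $\theta_h^\pi$ in their spanners. This writes $\ip{x(s,a),\theta_h^\pi}$ as a sum of at most $d^2$ terms, each at most $4\lambda(s)$ in absolute value. The first claim follows.

If $\lambda(s)\ge\beta$, then some $\pi\in\Pi_h$ and $l\in[d]$ satisfy $|\ip{x_l(s),\theta_h^\pi}|\ge\beta/d$, and hence $|\Delta q^\pi(s,a_l(s))|\ge\beta/(2d)$. Partition the given set into at most $d$ parts according to this $\pi$. The indicator of a part has the form $t(s)\Delta q^\pi(s,a(s))$ with $|t|\le2d/\beta$. By Lemma~\ref{lem:mass}(b), it is pure with mass $4d/\beta$. Summing over the parts proves the second claim.
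\end{proof}

\section{Deferred proof for Section~\ref{sec:probes}}\label{app:probes}

We use two standard facts. First, for a class of sets of VC dimension $V$, a sample of size $O((V+\log(1/p))/\beta^2)$ estimates all their probabilities within $\beta$, with probability at least $1-p$ \citep{anthony1999}. Second, unions or intersections of $q\ge2$ halfspaces in $\R^{d^2}$ form a class of VC dimension $O(d^2q\log q)$ \citep{blumer1989}.

\begin{proof}[Proof of Lemma~\ref{lem:probes}]
Identify a state with $(x_1(s),\dots,x_d(s))\in\R^{d^2}$. Every possible covered set is an intersection of $2d^2$ halfspaces. Every set $\{s:|\theta|_s\ge\beta\}$ is a union of $2d$ halfspaces. Call a group \emph{accurate} if it estimates the $\nu_h$-probabilities of all these sets within $\delta_h/(16d)$. By the choice of $m_h$, each group is accurate with probability at least $1-e^{-Z^2}$. Assume that the first group is accurate.

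At most a fraction $\delta_h/2$ of its episodes is deleted, and the stage-$h$ states of the others are covered. This proves (a).

Fix $\theta$, put $M=\max_i|\ip{g_i,\theta}|$, and suppose $M>0$. Each nonzero $g_i$ was still present when each deleted spanner was computed. So each deleted spanner contains a vector $b$ with $|\ip{b,\theta}|\ge M/(2d)$. These spanners come from disjoint sets of episodes. Hence at least a fraction $\delta_h/(4d)$ of the group has $|\theta|_{S_h}\ge M/(2d)$, and
\begin{equation}\label{eq:anti}
\Prob_{\nu_h}\big(|\theta|_{S_h}\ge M/(2d)\big)\ge\delta_h/(8d).
\end{equation}
This also holds when $M=0$, and it proves (b).

By \eqref{eq:anti}, any other accurate group contains, for every $\theta$, a state with $|\theta|_s\ge M/(2d)$. Its spanner therefore satisfies $\max_e|\ip{b_e,\theta}|\ge|\ip{g_i,\theta}|/(4d^2)$ for all $\theta$ and $i$. By the separation theorem, $g_i$ lies in $4d^2$ times the convex hull of $0$ and the vectors $\pm b_e$. So the group does not fail, which proves (c).

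For (d), condition on the stage-$h$ states of a group that does not fail. They determine the spanner and the coefficients $c_{ie}$. They do not affect the law of the indices $L$, or of the rest of each episode given its state and index. If $b_e=x(s_e,a_e)$, the conditional mean of $w_iY(\tau)$ is thus $\sum_ec_{ie}\Delta Q(s_e,a_e)$. This is within $4d^2\beta$ of $\ip{g_i,\theta}$. Summing with the weights $\alpha(s,a)$ shows that $\sigma_{s,a}(Y)$ is within $16d^4\beta$ of $\ip{x(s,a),\theta}$, which in turn is within $\beta$ of $\Delta Q(s,a)$.
\end{proof}

\section{Deferred proof for Section~\ref{sec:plan}}\label{app:plan}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
The case $j=0$ is immediate. Put $C=Z/\gamma$. For a pure objective let $c=0$ and $V_j=f$. For the revealed reward let $c=1$ and $V_{H+1}=0$. For $i<j$, let $Q_i(s,a)$ be the mean of $Y_i$ when $a$ is taken in $s\in\cS_i$ and the default afterwards, and let $V_i(s)=Q_i(s,1)+U_i(s)$. Then
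\begin{equation}\label{eq:bell}
Q_i=c\,r+P_iV_{i+1}.
\end{equation}
We show by backward induction that $Q_i$ has total $c$ and mass $(1+4/Z)^{j-1-i}C\le2C$, and that
\begin{equation}\label{eq:acc}
|\hat\sigma_{s,a}(Y_i)-\Delta Q_i(s,a)|\le Z^{-21}\qquad\text{for all }s\in\cC_i\text{ and all }a .
\end{equation}

The mass claim holds for $i=j-1$, by Lemma~\ref{lem:mass}(a) or because $Q_H=r$ is the action-value function of every policy. Suppose that it holds at stage $i$, and that both claims hold at later stages. The later gains are then at most $2CH+1$ in absolute value, so $\sup|Y_i|\le ZC$. By Lemma~\ref{lem:mass}(b), Lemma~\ref{lem:probes}(d) and \eqref{eq:conc1}, the left side of \eqref{eq:acc} is at most $34d^4C\eta+ZC\eta\le Z^{-21}$.

It remains to pass the mass claim to stage $i-1$. At each state, either $\hat\pi(s)=1$ and $U_i(s)=0$, or else $|U_i(s)|\ge Z^{-20}$ and $|U_i(s)-\Delta Q_i(s,\hat\pi(s))|\le Z^{-21}$. In both cases,
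\[
V_i(s)=Q_i(s,\hat\pi(s))+t(s)\,\Delta Q_i(s,\hat\pi(s))\qquad\text{for some }|t(s)|\le2/Z .
\]
By Lemma~\ref{lem:mass}(b), $V_i$ has total $c$ and at most $1+4/Z$ times the mass of $Q_i$. Lemma~\ref{lem:mass}(a) and \eqref{eq:bell} complete the induction.

All rewards, gains and pure functions vanish on the null path, so $V_0(s_0)=\hat v$. Telescoping \eqref{eq:bell} gives, for every policy $\pi'$,
\[
J'(\pi')-\hat v=\sum_{i<j}\E_{\pi'}\big[\Delta Q_i(S_i,\pi'(S_i))-U_i(S_i)\big].
\]
We bound the brackets with \eqref{eq:acc}. For $\pi'=\hat\pi$, each is at most $Z^{-21}$ in absolute value. For $\pi'=\pi_\cC$, each is zero at uncovered states. At covered states it is at most $Z^{-21}+Z^{-20}$ when optimizing, and the same bound holds for its absolute value when evaluating $\pi$. There are at most $H+1$ terms, so the lemma follows.
\end{proof}

\section{Deferred proofs for Section~\ref{sec:anchors}}\label{app:anchors}

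For $\theta\in\R^d$ and $l\in[d]$, let $u_l(\theta)\in\R^{d^2}$ have $l$th block $2d\,(\ip{g_i,\theta})_{i\in[d]}$ and zeros elsewhere. Then
\begin{equation}\label{eq:u}
\ip{\psi(s),u_l(\theta)}=\one{s\in\cC_h}\ip{x_l(s),\theta},\qquad
\norm{u_l(\theta)}\le2d^{3/2}\max_i|\ip{g_i,\theta}| .
\end{equation}
Let $u^1,u^2,\dots$ list the at most $d^2$ vectors $u_l(\theta_h^\pi)$ with $l\in[d]$ and $\pi\in\Pi_h$. Each nonzero $g_i$ equals some $x(s,a)$, so $\norm{u^q}\le4d^{3/2}H$. On $\cC_h$ we have $\lambda^2=\sum_q\ip{\psi,u^q}^2$.

Call $\omega\in\R^D$ a \emph{safe direction} if
\[
\omega=\sum_qu^q\otimes v^q\qquad\text{with}\qquad\sum_q\norm{v^q}\le B:=4d^4H .
\]
Such a vector has $\norm\omega\le Z$. The direction $\omega^\star=\sum_qu^q\otimes u^q$ is safe, and
\[
\ip{y(s),\omega^\star}=\lambda(s)^2\,\one{s\in\cF_h}.
\]

\begin{lemma}\label{lem:safe}
Let $\omega$ be safe, let $t$ be as in \eqref{eq:conc2}, and put $F=t\ip{y,\omega}$. For all $s\in\cC_j$ and all $a$,
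\[
|\hat\sigma_{s,a}(F)-\Delta P_jF(s,a)|\le\gamma\qquad\text{and}\qquad|\Delta P_jF(s,a)|\le\tfrac Z4\,(\lambda(s)+\eta).
\]
\end{lemma}

\begin{proof}
On $\cS_h$ we have
\[
F(s')=\sum_q\big[t(s')\,\one{s'\in\cF_h}\,\ip{\psi(s'),v^q}\big]\,\ip{\psi(s'),u^q}.
\]
The bracket is at most $\norm{v^q}$ in absolute value, and it vanishes outside $\cC_h$. On $\cC_h$, the last factor is within $\eta$ of $\Delta q^\pi(s',a_l(s'))$ for the pair $(l,\pi)$ that defines $u^q$. By Lemma~\ref{lem:mass}(b), $F$ is within $B\eta$ of a pure function of mass $2B$. By Lemma~\ref{lem:mass}(c), so is $P_jF$.

Consequently, $\Delta P_jF$ is within $4B\eta$ of a linear function of $x$. Lemma~\ref{lem:probes}(d) and \eqref{eq:conc2} bound the first quantity by $68d^4B\eta+Z\eta\le\gamma$. The second is at most $2B(\range(s)+\eta)$, and Lemma~\ref{lem:range} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:claim}
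Suppose that $s$ claims $\anc$ and that $\omega$ is safe. Then there are $l\in[d]$ and $t$ as in \eqref{eq:conc2} such that
\[
|\ip{y(\anc),\omega}|\le Z^{16}\Big(2\gamma+\big|\Delta P_j\big(t\ip{y,\omega}\big)(s,a_l(s))\big|\Big).
\]
\end{lemma}

\begin{proof}
Take $l$ from the definition of a claim. By the Cauchy--Schwarz inequality, $|\ip{y(\anc),\omega}|\le Z^{15}\norm\omega_{\Gamma_{s,l}}$. We have
\[
\norm\omega_{\Gamma_{s,l}}\le\gamma\norm\omega+\sum_\xi|\ip{\xi,\omega}|,
\]
where the sum is over the fewer than $Z$ vectors added to $\Gamma$. Each $\ip{\xi,\omega}$ equals $\hat\sigma_{s,a_l(s)}(t^W_{ii'}\ip{y,\omega})$ for some $i,i'$ and some $W$ with $\norm W\le1/\gamma$. Apply Lemma~\ref{lem:safe} to the largest term. If no vector was added, take $t=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Let $s$ claim the true anchor $\anc$. We have $\ip{y(\anc),\omega^\star}=\lambda(\anc)^2\ge Z^{-10k-10}=Z^{17}\gamma$. Lemmas~\ref{lem:claim} and~\ref{lem:safe} give
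\[
Z\gamma\le2\gamma+\tfrac Z4(\lambda(s)+\eta),
\]
so $\lambda(s)\ge\gamma$. Now apply Lemma~\ref{lem:range} with $\beta=\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
We have $f=\ip{y,\omega^\star}$ and $0\le f\le Z$. By Lemma~\ref{lem:safe}, $|\hat\sigma_{s,a}(f)|\ge Z^{-7}/2$. The estimate is linear in $x(s,a)$, so some $l\in[d]$ satisfies
\[
|\hat\sigma(f)|\ge Z^{-7}/(4d)\ge4Z^{-8},\qquad\text{where }\hat\sigma=\hat\sigma_{s,a_l(s)} .
\]
Let $W$ belong to the final matrix $\Gamma_{s,l}$, and put $\chi=Z^{20}/(Z^{20}+\norm{Wy}^2)\in(0,1]$. For every $i\in[D]$,
\[
\sum_{i'\in[D]}(W\xi_{ii'})_{i'}=\hat\sigma\Big(\sum_{i'}t^W_{ii'}\,(Wy)_{i'}\Big)=Z^{10}\,\hat\sigma\big((1-\chi)\,y_i\big).
\]
The construction of $\Gamma_{s,l}$ has stopped, so the left side is at most $D$ in absolute value. Hence
\[
|\hat\sigma((1-\chi)f)|\le\norm{\omega^\star}\,D^{3/2}Z^{-10}\le Z^{-8},\qquad\text{and so}\qquad|\hat\sigma(\chi f)|\ge3Z^{-8}.
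\]
The weights in $\hat\sigma$ are at most $Z$ in absolute value. The unweighted average of $\chi f$ over the $n$ probes is therefore at least $3Z^{-9}$. Since $\chi f\le Z$, at least $2Z^{-10}n$ probes have $\chi f\ge Z^{-9}$.

Let $\anc$ be the stage-$h$ state of such a probe. From $f(\anc)\ge Z^{-9}$ we get $\anc\in\cF_h$ and $\lambda(\anc)\ge Z^{-5}$, so it is a true anchor. From $\chi(\anc)\ge Z^{-10}$ we get $\norm{Wy(\anc)}\le Z^{15}$, so $s$ claims it.
\end{proof}

\section{Deferred proofs for Section~\ref{sec:refine}}\label{app:refine}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
Consider the last pass, and let $f$ be as in Lemma~\ref{lem:complete}. If the statement fails for a tame $\pi$, then $\E_\pi f(S_h)\ge Z^{-6}$. By \eqref{eq:tele}, some $j<h$ has
\[
\E_\pi|\Delta P_jf(S_j,A_j)|\ge Z^{-6}/H\ge2Z^{-7}.
\]
Since $|\Delta P_jf|\le Z$, the event $|\Delta P_jf(S_j,A_j)|\ge Z^{-7}$ has probability at least $Z^{-8}$. On this event $A_j$ is not the default, so $S_j$ is good and hence covered. By Lemma~\ref{lem:complete}, it claims at least $2Z^{-10}n$ true anchors.

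There are at most $n$ anchors for this $j$. So one true anchor has $\E_\pi I_{\anc}(S_j)\ge2Z^{-18}$. By Lemmas~\ref{lem:sound} and~\ref{lem:plan}, its call to \Plan{} returns $\hat v\ge Z^{-18}$. Then the pass was not the last one, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reset}]
For $s\in\cC_h$, Lemma~\ref{lem:probes}(b) gives
\[
|\theta|_s\le2d\max_{i'}|\ip{g_{i'},\theta}|\le(Z/\delta_h)\,\E_{\nu_h}|\theta|_{S_h}.
\]
This is the first statement.

For the second, fix a unit vector $v\in\R^{d^2}$ and put $G(s)=|\ip{\psi(s),v}|\le1$ on $\cS_h$. We first show that every kept anchor $\anc$, with its roll-in $\rho=\Try_j(\hat\pi)\in\cL$, satisfies
\begin{equation}\label{eq:kept}
\lambda(\anc)\,G(\anc)\le Z^{-5k-5}+Z^{35}\,\E_\rho G(S_h).
\end{equation}
This is clear if the anchor is not true. Suppose that it is true, and consider the pass in which it was kept. Choose the signs in the safe direction $\omega=\sum_q\pm u^q\otimes v$ so that
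\[
\ip{y(\anc),\omega}=\sum_q|\ip{\psi(\anc),u^q}|\,G(\anc)\ge\lambda(\anc)\,G(\anc).
\]
Everywhere on $\cS_h$ we have $|\ip{y,\omega}|\le2d^2H\,G$. By Lemma~\ref{lem:claim}, every $s$ that claims $\anc$ satisfies
\[
\lambda(\anc)\,G(\anc)\le2Z^{16}\gamma+2d^2HZ^{16}\sum_{l=0}^dP_jG(s,a_l(s)).
\]
By Lemmas~\ref{lem:sound} and~\ref{lem:plan}, $\hat\pi$ reaches such a state with probability at least $Z^{-18}/2$. The last sum is nonnegative at every state, and its mean under $\hat\pi$ is $(d+1)\E_\rho G(S_h)$. So it is at most $2Z^{18}(d+1)\E_\rho G(S_h)$ at some claiming state. This proves \eqref{eq:kept}.

Now let $s\in\cG_h$. Since $s\notin\cF_h$, the final $\Sigma$ satisfies $\ip{z(s),\omega}^2\le\omega^\top\Sigma\omega$ for all $\omega$. Summing this over $\omega=u^q\otimes v$ gives
\[
\lambda(s)^2G(s)^2\le Z\gamma^2+\sum_{\text{kept }\anc}\lambda(\anc)^2G(\anc)^2 .
\]
Write $\E_\cL$ for the mean under $\mathrm{Unif}(\cL)$, taken to be zero if $\cL$ is empty. Take square roots and use \eqref{eq:kept}, $|\cL|\le Z$ and $\lambda(s)\ge Z^{-2}$. By homogeneity, for every $v\in\R^{d^2}$,
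\[
|\ip{\psi(s),v}|\le2Z^{-5k-2}\norm v+Z^{38}\,\E_\cL|\ip{\psi(S_h),v}| .
\]
Finally, take $v=u_l(\theta)$. By \eqref{eq:u}, Lemma~\ref{lem:probes}(b) and $\delta_h\ge Z^{-39-5k}$, we have $\norm v\le Z^{40+5k}\,\E_{\nu_h}|\theta|_{S_h}$. Maximizing over $l$ gives
\[
|\theta|_s\le2Z^{38}\,\E_{\nu_h}|\theta|_{S_h}+Z^{38}\,\E_\cL|\theta|_{S_h}.
\]
The right side is at most $Z^{40}$ times the mean of $|\theta|_{S_h}$ under the returned mixture.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Each stage has a live state and a dead state, and there are $d$ actions. A code $(c_1,\dots,c_H)$ is drawn uniformly from $[d]^H$. The episode starts live. At the live state of stage $h$, action $c_h$ keeps it live and, if $h=H$, pays $1$. Every other action makes it dead for good, and all other rewards are zero. The feature of action $a$ is the $a$th unit vector at live states and zero at dead states. Every $q^\pi$ is then linear. With one more coordinate marking the dead states, the MDP is linear.

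Put $\ell=\lfloor(H-1)/K\rfloor\ge1$. Consider a modified run in which, during deployment $t$, every action at stage $t\ell$ makes the episode dead. In this run, the policies of deployment $t$ are independent of the digits after position $(t-1)\ell$. So each of their episodes plays $c_1,\dots,c_{t\ell}$ with probability at most $d^{-\ell}$. The real and modified runs can be coupled to agree unless this happens, which has probability at most $Nd^{-\ell}$.

The output of the modified run is independent of $c_H$, so its expected value is at most $1/d$. By Markov's inequality, it is $\frac12$-optimal with probability at most $2/d\le\frac14$. Hence $\frac12\le\frac14+Nd^{-\ell}$, which is the stated bound. \qed

\end{document}
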